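# Using a Half-GCD Recursion in Chubanov's Method for Solving a Homogeneous Feasibility Problem in $\tilde O(n^\theta L)$ Bit Operations

Claude

*Autonomous unpublished manuscript*

We study the bit complexity of Chubanov's projection and rescaling method for the system $Ax=0$, $x>0$. Here $A$ is an integer matrix with $n$ columns, and $2^L$ is a given upper bound on $n$ times its largest subdeterminant. We present a deterministic version of the method that finds an exact solution, or a certificate of infeasibility, in $\tilde O(n^\theta L)$ bit operations, for any $\theta$ above the exponent of matrix multiplication. The same bound follows for exact linear programming. The earlier bounds known to us with a comparable dependence on $n$ are quadratic in $L$. The factor $L$ is saved by a basic procedure that reads only $O(\log n)$ bits of each entry of the projection matrix, combined with a recursion on the precision. The recursion also solves homogeneous semidefinite systems with $L$-bit data and a solution of relative margin $2^{-L}$ in $n^{O(1)}\tilde O(L)$ bit operations.

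**Keywords:** *Linear homogeneous systems, Projection and rescaling, Bit complexity, Linear programming.*

## 1. Introduction

Let $A$ be an integer $m\times n$ matrix of rank $m\ge1$, with $n\ge2$. Our subject is the problem

$$
\text{find } x\in\mathbb R^n \quad\text{subject to}\quad Ax=0,\qquad x>0. \tag{1}
$$

Let $\Delta$ be the largest absolute value of a subdeterminant of $A$. We assume that an integer $L$ with $2^L\ge n\Delta$ is given. Hadamard's inequality always provides one that is at most a constant times the bit size of $A$.

Chubanov's method [2] maintains a positive diagonal matrix $D$. A Basic Procedure (BP) works with the projection onto the null space of $AD$ until it settles (1) or finds a cut, which is an upper bound on a coordinate of all solutions in the unit cube. The cut is used to update $D$. The method takes $O(n^4L)$ arithmetic operations. Its BP makes $O(n^3)$ iterations of cost $O(n)$. Wei and Roos [18] gave a BP with $O(n\sqrt n)$ iterations, but of cost $O(n^2)$ each.

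Interior-point methods need fewer arithmetic operations. The bound $O(n^{3.5}L)$ of Karmarkar [10] was lowered to $O(n^3L)$, see [17], and then further by fast matrix multiplication [1, 3]. Recently Jiang, Kyng and Zöcklein [9] reached $n^{\omega+o(1)}$ expected operations per bit of accuracy, where $\omega$ is the exponent of matrix multiplication.

When an exact answer is wanted, these operations are carried out on numbers whose length is of order $L$. So $L$ enters the running time twice, through the number of iterations and through the precision. The same holds in the detailed bit analysis of Ghadiri, Peng and Vempala [5, Theorem 1.2]. Their bound is at least $n^\omega$ times two logarithms, and both are of order $L$ in the exact case. A strongly polynomial operation count was announced in [20], but with exponent 50.

We show that $L$ needs to be paid only once. Fix $\theta\in(2,3]$ such that two $n\times n$ matrices with $b$-bit integer entries can be multiplied in $\tilde O(n^\theta b)$ bit operations. The notation $\tilde O$ hides powers of the logarithms of $n$ and of the number of bits. Every $\theta>\omega$ in this range qualifies, and so does $\theta=3$.

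**Theorem 1.1.** Given $A$ and $L$, a deterministic algorithm computes in $\tilde O(n^\theta L)$ bit operations integer vectors $x$ and $s$ such that $s$ lies in the row space of $A$ and

$$
Ax=0,\qquad x\ge0,\qquad s\ge0,\qquad x+s>0.
$$

If $s=0$, then $x$ solves (1). Otherwise $s$ proves that (1) is infeasible.

With ordinary matrix multiplication, the classical count of $O(n^3L)$ arithmetic operations thus becomes a count of bit operations, up to logarithms. For matrices with entries $0,\pm1$ we have $L=O(n\log n)$, and the bound drops from $\tilde O(n^{\theta+2})$ to $\tilde O(n^{\theta+1})$. By [13], any $\theta>9/4$ may be used. These comparisons concern general matrices with $m$ of the order of $n$. For very sparse or very oblong matrices other methods can be faster.

The proof has two parts. The first is a BP that makes $O(n\log n)$ iterations of cost $O(n)$ and rescales all coordinates at once, so that $O(L)$ calls suffice. It needs only the projection matrix, with an error of order $1/n$. The second part rests on the fact that the next $k$ rescalings can be found from the leading $O(k\log n)$ bits of that matrix. Long numbers are therefore touched only rarely.

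Several ingredients are borrowed. The BP approximately solves a piecewise linear version of the fixed-point equation of [9]. The idea of using coordinate mirror steps and a single projection matrix per phase is also from [9], where the method is randomized. Our version is deterministic and uses a hyperbolic cosine potential, as in [3]. Rescaling the primal and the dual system together appears in [14]. The recursion follows the fast Euclidean algorithm of Lehmer, Knuth and Schönhage [11, 15], which was carried over to lattice reduction in [12]. Iterative refinement [6] also obtains exact solutions from limited-precision ones, but it assumes a solver for programs with the original constraint matrix.

Section 2 introduces the cuts and the BP. Section 3 bounds the number of iterations of the BP. Section 4 presents the recursion, and Section 5 derives Theorem 1.1 and its consequences for linear programming. Section 6 treats semidefinite systems.

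## 2. Preliminaries

We write $\mathcal N_A$ and $\mathcal R_A$ for the null space and the row space of $A$, and $P_A$ and $Q_A$ for the orthogonal projections onto them. For a general subspace $\mathcal N$ we denote the projection by $P$ and put $Q=I-P$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1$ is the all-one vector. Products, quotients and scalar functions of vectors are taken entrywise.

By Tucker's theorem [16], the indices split into two disjoint sets $B$ and $N$. The set $B$ is the largest support of a nonnegative vector in $\mathcal N_A$, and $N$ is the largest support of a nonnegative vector in $\mathcal R_A$. Following Ye [19], let $\sigma$ be the largest number such that

- for each $i\in B$ there is a $p\in\mathcal N_A\cap[0,1]^n$ with $p_i\ge\sigma$;
- for each $i\in N$ there is a $q\in\mathcal R_A\cap[0,1]^n$ with $q_i\ge\sigma$.

A nonnegative vector in a subspace is a sum of nonnegative vectors of minimal support. In $\mathcal N_A$ and $\mathcal R_A$, Cramer's rule shows that these are proportional to vectors of signed subdeterminants. Hence $\sigma\ge1/\Delta$.

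A pair of vectors $(y,d)$ with $d>0$ is called a *cut of depth $k$* for $\mathcal N$ if

$$
\mathbf 1+Py\ge 2^{k+1}d,\qquad \mathbf 1+Qy\ge 2^{k+1}/d. \tag{2}
$$

The next lemma shows that such a pair bounds every coordinate, and that a deep cut reveals $B$ and $N$.

**Lemma 2.1.** Let $(y,d)$ be a cut of depth $k$ for $\mathcal N_A$, and let $z=P_Ay$ and $v=Q_Ay$. Then every $x\in\mathcal N_A\cap[0,1]^n$ satisfies $x\le n2^{-k-1}d$. For $i\in B$ we have

$$
d_i\ge \frac{2^{k+1}\sigma}{n},\qquad 1+z_i\ge\frac{4^{k+1}\sigma}{n},\qquad 0<1+v_i\le\frac n\sigma .
$$

For $i\in N$ the same inequalities hold with $d_i,z_i,v_i$ replaced by $1/d_i,v_i,z_i$.

**Proof.** We have $\mathbf 1+v>0$ and $x^T(\mathbf 1+v)=x^T\mathbf 1\le n$. Therefore

$$
2^{k+1}x_i/d_i\le x_i(1+v_i)\le n .
$$

This proves the first claim. Taking $x_i\ge\sigma$ gives the bounds on $d_i$ and $v_i$, and then (2) gives the bound on $z_i$. The case $i\in N$ is symmetric. ■

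Cuts can be composed. Note that $\mathcal N_{AD}=D^{-1}\mathcal N_A$.

**Lemma 2.2.** Let $(y_1,d_1)$ be a cut of depth $h$ for $\mathcal N$, and let $D_1=\operatorname{diag}(d_1)$. Let $(y_2,d_2)$ be a cut of depth $h$ for $D_1^{-1}\mathcal N$, whose projections are denoted by $P'$ and $Q'$. Put $d=d_1d_2$ and

$$
y^*=y_1+2^{h+1}\left(D_1P'y_2+D_1^{-1}Q'y_2\right). \tag{3}
$$

Then $\mathbf 1+Py^*\ge2^{2h+2}d$ and $\mathbf 1+Qy^*\ge2^{2h+2}/d$.

**Proof.** The orthogonal complement of $D_1^{-1}\mathcal N$ is $D_1\mathcal N^\perp$. So $D_1P'y_2\in\mathcal N$ and $D_1^{-1}Q'y_2\in\mathcal N^\perp$. It follows that

$$
\mathbf 1+Py^*=\mathbf 1+Py_1+2^{h+1}D_1P'y_2\ge2^{h+1}D_1(\mathbf 1+P'y_2)\ge2^{2h+2}d .
$$

The second inequality follows in the same way. ■

This is a cut of depth $2h$ with a factor 2 to spare. The spare factor will absorb rounding errors.

The BP finds a cut of depth 1. Let $R=P-Q$. The input is a matrix $\tilde R$ with dyadic entries of $O(\log n)$ bits such that

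$$
\|\tilde R\|\le1,\qquad \|\tilde R-R\|\le\frac{2^{-16}}{n}. \tag{4}
$$

Let $T$ be the least power of two with $T\ge16\ln n+128$. Put $Z=2^{11}nT$, and let $\delta$ be the largest power of two with $\delta\le1/(16Z^2)$. For an integer $\zeta$, put

$$
\varphi(\zeta)=\max\left\{64,\ |\zeta|-\tfrac12\right\},
$$

and let $\rho(\zeta)$ be a power of two with

$$
\tfrac18\le\rho(\zeta)\sqrt{2+|\zeta|}\le\tfrac14 .
$$

**Algorithm 1:** $[y,d]=\mathrm{BP}(\tilde R)$

1: INITIALIZE: $t=0$; $u=\hat u=\zeta=\bar\zeta=y=0$; $w=\varphi(\zeta)$; $f=\frac12(\zeta-\tilde Rw)$
2: **while** $t<T$ **do**
3: $\quad$ let $\tau$ be the largest multiple of $\delta$ in $[0,T-t]$ with $|u_i-\tau f_i-\hat u_i|\le\rho(\zeta_i)$ for all $i$
4: $\quad u=u-\tau f$; $\ y=y+\tau w/T$; $\ \bar\zeta=\bar\zeta+\tau\zeta/T$; $\ t=t+\tau$
5: $\quad$ **if** $t<T$ **then**
6: $\quad\quad$ choose $j$ with $|u_j-\delta f_j-\hat u_j|>\rho(\zeta_j)$
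7: $\quad\quad \hat u_j=u_j$; $\ \zeta_j=$ an integer within distance 1 of $\sinh u_j$; $\ w_j=\varphi(\zeta_j)$
8: $\quad\quad$ restore $f=\frac12(\zeta-\tilde Rw)$, using column $j$ of $\tilde R$
9: $\quad$ **end**
10: **end**
11: for each $i$, put $d_i=8$ if $\bar\zeta_i\ge0$, and $d_i=\frac18$ otherwise

The index in line 6 exists because $\tau$ is maximal. We say that line 7 *refreshes* coordinate $j$.

## 3. Iteration Bound

We regard $t$ as a continuous time. During line 4 the vector $u$ moves with velocity $-f$, while $\zeta$, $w$ and $f$ stay constant. At all times,

$$
|u_i-\hat u_i|\le\rho(\zeta_i),\qquad |\zeta_i-\sinh\hat u_i|\le1. \tag{5}
$$

Our potential is $\Psi=\sum_i\cosh u_i$.

**Lemma 3.1.** At every time $t$ reached by Algorithm 1,

$$
\Psi+\frac18\int_0^t\left(\|f\|^2+\|\zeta\|_1\right)\le1027\,nT .
$$

**Proof.** Since $\zeta-2f=\tilde Rw$, we have $\|\zeta-2f\|^2\le\|w\|^2$. This can be written as

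$$
f^T\zeta\ge\|f\|^2+\tfrac14\left(\|\zeta\|^2-\|w\|^2\right).
$$

Moreover $w_i^2\le64^2+(|\zeta_i|-\frac12)^2$, which gives $\zeta_i^2-w_i^2\ge|\zeta_i|-4097$. Hence

$$
f^T\zeta\ge\|f\|^2+\tfrac14\|\zeta\|_1-\tfrac{4097}{4}\,n . \tag{6}
$$

Let $e=\sinh u-\zeta$. By (5), $\cosh\hat u_i\le2+|\zeta_i|$. Since $\rho(\zeta_i)\le1/(4\sqrt2)<\ln1.2$, the function $\cosh$ is at most $1.2(2+|\zeta_i|)$ between $\hat u_i$ and $u_i$. The mean value theorem gives $|e_i|\le1+0.3\sqrt{2+|\zeta_i|}$, and so $e_i^2\le3+\frac15|\zeta_i|$. Consequently,

$$
|f^Te|\le\tfrac12\|f\|^2+\tfrac1{10}\|\zeta\|_1+\tfrac32n .
$$

Together with (6), this yields

$$
\frac{d\Psi}{dt}=-f^T\zeta-f^Te\le-\tfrac18\left(\|f\|^2+\|\zeta\|_1\right)+1026\,n .
$$

A refresh does not change $\Psi$, and initially $\Psi=n$. Integration completes the proof. ■

**Lemma 3.2.** Algorithm 1 makes $O(n\log n)$ iterations and takes $\tilde O(n^2)$ bit operations.

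**Proof.** By Lemma 3.1 and (5), we always have $2+|\zeta_i|\le Z$ and $w_i\le Z$. So $\|f\|\le\sqrt nZ\le Z^{3/2}$, and

$$
\delta|f_j|\le\frac1{16\sqrt Z}\le\frac{\rho(\zeta_j)}2 .
$$

The index chosen in line 6 therefore satisfies $|u_j-\hat u_j|\ge\rho(\zeta_j)/2$.

Consider the time interval that ends at this refresh and starts at the previous refresh of $j$, or at 0 if there was none. On this interval $\zeta_j$ is constant and $\int|f_j|\ge\rho(\zeta_j)/2$. Hence

$$
\int\left(f_j^2+2+|\zeta_j|\right)\ge2\sqrt{2+|\zeta_j|}\int|f_j|\ge\frac18 .
$$

For a fixed $j$ these intervals do not overlap. By Lemma 3.1, the left-hand sides of all refreshes add up to at most $8218\,nT$. Every iteration but the last makes a refresh, so there are $O(nT)=O(n\log n)$ iterations.

The entries of $\zeta$ and $2w$ are integers, and $\tau$ is a multiple of $\delta$. So $f$, $u$, $y$ and $\bar\zeta$ are stored exactly with $O(\log n)$ bits per entry. An iteration takes $O(n)$ operations on such numbers and one approximate evaluation of $\sinh$. ■

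**Lemma 3.3.** The output of Algorithm 1 is a cut of depth 1 for $\mathcal N$, and $\|y\|\le2^{14}n$.

**Proof.** At termination, $y$ and $\bar\zeta$ are the averages of $w$ and $\zeta$ over $[0,T]$. The definition of $\varphi$ gives

$$
y\ge64\cdot\mathbf 1,\qquad y\pm\bar\zeta\ge-\tfrac12\mathbf 1 . \tag{7}
$$

Since $w_i\le64+|\zeta_i|$, Lemma 3.1 gives $\|y\|\le\|y\|_1\le64n+8216n\le2^{14}n$.

Averaging the identity $\zeta-\tilde Rw=2f$ shows that $\bar\zeta-\tilde Ry=-2u/T$, where $u$ has its final value. By Lemma 3.1 and the choice of $T$,

$$
|u_i|\le\ln(2054\,nT)\le T/8 .
$$

By (4) we also have $\|(\tilde R-R)y\|\le\frac14$. Thus $\|Ry-\bar\zeta\|_\infty\le\frac12$. For $z=Py=\frac12(y+Ry)$ and $v=Qy=\frac12(y-Ry)$ we obtain

$$
z_i\ge\tfrac12(y_i+\bar\zeta_i)-\tfrac14,\qquad v_i\ge\tfrac12(y_i-\bar\zeta_i)-\tfrac14 .
$$

If $\bar\zeta_i\ge0$, then (7) gives $1+z_i\ge32=4d_i$ and $1+v_i\ge\frac12=4/d_i$. If $\bar\zeta_i<0$, the roles of $z_i$ and $v_i$ are interchanged. This proves (2) for $k=1$. ■

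## 4. Bit Complexity of the Main Algorithm

We need two facts from linear algebra. The first is the logarithmic stability of recursive inversion [4]. We prove it in the form in which we use it. Symmetric matrices are always rounded symmetrically.

**Lemma 4.1.** Let $b\ge\log_2n$. Let $C$ be a symmetric matrix of order at most $n$, with dyadic entries of $O(b)$ bits and eigenvalues in $[2^{-b},2^b]$. A symmetric $X$ with $\|X-C^{-1}\|\le2^{-b}$ can be computed in $\tilde O(n^\theta b)$ bit operations.

**Proof.** We describe a recursive procedure for eigenvalues in $[1/\Gamma,\Gamma]$, with $\Gamma\ge2$, and for a tolerance $\epsilon\le1/\Gamma$. For a matrix of order 1 it performs one division. Otherwise split $C$ into halves and write

$$
C=\begin{pmatrix}C_1&E\\E^T&C_2\end{pmatrix},\qquad S=C_2-E^TC_1^{-1}E .
$$

The eigenvalues of $C_1$ and $S$ lie in $[1/\Gamma,\Gamma]$, and $\|E\|\le\Gamma$. Put $\epsilon'=\epsilon(2\Gamma)^{-12}$.

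Compute $X_1\approx C_1^{-1}$ with tolerance $\epsilon'$. Let $\tilde S$ be $C_2-E^TX_1E$, rounded with error at most $\epsilon'$. Then $\|\tilde S-S\|\le2\Gamma^2\epsilon'$, so the eigenvalues of $\tilde S$ lie in $[1/(2\Gamma),2\Gamma]$. Compute $X_2\approx\tilde S^{-1}$ with tolerance $\epsilon'$. Then $\|X_2-S^{-1}\|\le5\Gamma^4\epsilon'$. Now substitute $X_1$ and $X_2$ in

$$
C^{-1}=\begin{pmatrix}C_1^{-1}+C_1^{-1}ES^{-1}E^TC_1^{-1}&-C_1^{-1}ES^{-1}\\-S^{-1}E^TC_1^{-1}&S^{-1}\end{pmatrix}.
$$

There are five products, each with at most five factors of norm at most $2\Gamma$. So the error is at most $25(2\Gamma)^4\cdot5\Gamma^4\epsilon'\le\epsilon/2$, which leaves $\epsilon/2$ for rounding the result.

The recursion has depth at most $\lceil\log_2n\rceil$, and $\Gamma$ at most doubles per level. All numbers therefore have $O(b\log n)$ bits. Each call makes two calls of half the order and a constant number of matrix products. This gives the stated cost. ■

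The second fact allows us to rescale a projection without returning to $A$.

**Lemma 4.2.** Let $\|H\|\le\kappa$ and $\|H^{-1}\|\le1$. Let $\tilde P$ be symmetric with $\|\tilde P-P\|\le\epsilon\le1/(8\kappa^2)$. Then the eigenvalues of

$$
\tilde C=\tilde PH^TH\tilde P+I-\tilde P
$$

lie in $[\frac12,2\kappa^2]$. If $\|X-\tilde C^{-1}\|\le\epsilon$, then $H\tilde PX\tilde PH^T$ is within distance $15\kappa^4\epsilon$ of the projection onto $H\mathcal N$.

**Proof.** Let $C=PH^THP+Q$, so that $I\preceq C\preceq\kappa^2I$. If the columns of $U$ form an orthonormal basis of $\mathcal N$, then $PC^{-1}P=U(U^TH^THU)^{-1}U^T$. Hence $HPC^{-1}PH^T$ is the projection onto $H\mathcal N$.

We have $\|\tilde C-C\|\le4\kappa^2\epsilon\le\frac12$. This gives the claim on the eigenvalues, and also $\|X-C^{-1}\|\le9\kappa^2\epsilon$. Therefore

$$
\|\tilde PX\tilde P-PC^{-1}P\|\le9(1+\epsilon)^2\kappa^2\epsilon+2\epsilon+\epsilon^2\le15\kappa^2\epsilon .
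$$

Multiplication by $H$ and $H^T$ contributes a factor of at most $\kappa^2$. ■

Put $\mu=8$, and let $\nu$ be the least power of two with $\nu\ge\mu^8n$. A *$k$-approximation* of $P$ is a symmetric matrix $\tilde P$ whose entries are multiples of $\nu^{-3k}$ and which satisfies

$$
\|\tilde P-P\|\le\nu^{-2k}.
$$

Any symmetric matrix within distance $\frac12\nu^{-2k}$ of $P$ can be rounded to a $k$-approximation. The main algorithm takes such a matrix as input, with $k$ a power of two.

**Algorithm 2:** $[y,d]=\mathrm{RESCALE}(\tilde P,k)$

1: **if** $k=1$ **then return** $\mathrm{BP}\big((1-2\nu^{-2})(2\tilde P-I)\big)$
2: $h=k/2$; round a copy of $\tilde P$ to an $h$-approximation $\tilde P_1$
3: $[y_1,d_1]=\mathrm{RESCALE}(\tilde P_1,h)$; $\ D_1=\operatorname{diag}(d_1)$
4: apply Lemmas 4.1 and 4.2 to $\tilde P$ and $H=\mu^hD_1^{-1}$; round the result to multiples of $\nu^{-3h}$ to get $\tilde P'$
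5: $[y_2,d_2]=\mathrm{RESCALE}(\tilde P',h)$
6: $y=y_1+2^{h+1}\big(D_1\tilde P'y_2+D_1^{-1}(I-\tilde P')y_2\big)$, rounded to multiples of $\nu^{-k}$
7: $d=d_1d_2$; **return** $[y,d]$

**Lemma 4.3.** If $\tilde P$ is a $k$-approximation of $P$, then Algorithm 2 returns a cut of depth $k$ for $\mathcal N$. The entries of $d$ are powers of two in $[\mu^{-k},\mu^k]$, and $\|y\|\le\nu^k$. The cost is $\tilde O(n^\theta k)$ bit operations.

**Proof.** We use induction on $k$. For $k=1$, the matrix passed to the BP has norm at most 1 and lies within distance $5\nu^{-2}$ of $R$. So (4) holds, and Lemmas 3.2 and 3.3 apply.

Now let $k=2h$. Line 2 is valid because $\nu^{-4h}\le\frac12\nu^{-2h}$. By induction, $(y_1,d_1)$ is a cut of depth $h$ for $\mathcal N$. In line 4 we use Lemma 4.2 with $\kappa=\mu^{2h}$ and $\epsilon=\nu^{-4h}$. The error before rounding is at most

$$
15\mu^{8h}\nu^{-4h}\le15\nu^{-3h}\le\tfrac12\nu^{-2h}.
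$$

Thus $\tilde P'$ is an $h$-approximation of the exact projection $P'$ onto $D_1^{-1}\mathcal N$. By induction, $(y_2,d_2)$ is a cut of depth $h$ for that subspace.

Let $y^*$ be the vector (3). Using $2^{h+2}\le\mu^h$ and $\|y_2\|\le\nu^h$, we get

$$
\|y-y^*\|\le2^{h+2}\mu^h\nu^{-2h}\nu^h+\sqrt n\,\nu^{-2h}\le2\mu^{-6h}\le\mu^{-k}.
$$

All entries of $d$ and $1/d$ are at least $\mu^{-k}$. So Lemma 2.2 yields

$$
\mathbf 1+Py\ge2^{k+2}d-\mu^{-k}\mathbf 1\ge2^{k+1}d,
$$

and likewise $\mathbf 1+Qy\ge2^{k+1}/d$. Furthermore $\|y\|\le\nu^h+\mu^{2h}\nu^h+1\le\nu^k$.

Outside the two recursive calls, the algorithm performs one inversion and a constant number of matrix products, on data of $O(k\log n)$ bits. Its cost $W(k)$ therefore satisfies

$$
W(1)=\tilde O(n^2),\qquad W(k)\le2W(k/2)+\tilde O(n^\theta k).
$$

Each of the $1+\log_2k$ levels costs $\tilde O(n^\theta k)$, which proves the lemma. ■

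**Lemma 4.4.** Let an integer $\ell$ be given such that $n$, $\|A\|$ and $\|(AA^T)^{-1}\|$ are at most $2^\ell$, and let $k$ be a power of two. In $\tilde O(n^\theta(\ell+k))$ bit operations one can compute a cut $(y,d)$ of depth $k$ for $\mathcal N_A$, with $\|y\|\le\nu^k$, together with a vector within distance $\nu^{-k}$ of $P_Ay$.

**Proof.** We have $P_A=I-A^T(AA^T)^{-1}A$. Lemma 4.1, with $b=O(\ell+k\log n)$, provides a $k$-approximation $\tilde P$ of $P_A$. Run Algorithm 2 and compute $\tilde Py$. ■

## 5. Exact Solutions and Linear Programming

**Proof of Theorem 1.1.** We have $\|A\|\le n\Delta\le2^L$. If the columns with indices in $J$ form a basis, then $AA^T\succeq A_JA_J^T$, and the entries of $A_J^{-1}$ are at most $\Delta$ in absolute value. Hence $\|(AA^T)^{-1}\|\le4^L$.

Apply Lemma 4.4 with $\ell=2L$ and with $k$ the least power of two that is at least $2L$. Let $z=P_Ay$ and $v=Q_Ay$. Since $n/\sigma\le2^L$, Lemma 2.1 shows that $B=\{i:d_i>1\}$ and that

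$$
z_i>8^L,\quad|v_i|\le2^L\quad(i\in B),\qquad\qquad v_i>8^L,\quad|z_i|\le2^L\quad(i\in N). \tag{8}
$$

Order the columns so that those in $B$ come first, and let $J$ be the lexicographically first basis. Then the columns in $J\cap B$ span all columns in $B$. A vector in $\mathcal N_A$ is determined by its entries outside $J$, and a vector in $\mathcal R_A$ by its entries in $J$. So we may define $x\in\mathcal N_A$ and $s\in\mathcal R_A$ as follows:

- $x_j$ is an integer within distance 1 of $z_j$ for $j\in B\setminus J$, and $x_j=0$ for $j\in N\setminus J$;
- $s_j$ is an integer within distance 1 of $v_j$ for $j\in N\cap J$, and $s_j=0$ for $j\in B\cap J$.

The spanning property implies $x_N=0$ and $s_B=0$. By (8), the prescribed entries differ from those of $z$ and $v$ by at most $2^L$. The entries of $A_J^{-1}A$ are at most $\Delta$ in absolute value, and therefore

$$
\|x-z\|_\infty\le4^L,\qquad\|s-v\|_\infty\le4^L .
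$$

Using (8) again, we conclude that $x_B>0$ and $s_N>0$. Multiplication by $|\det A_J|$ turns $x$ and $s$ into integer vectors with entries of $\tilde O(L)$ bits.

It remains to compute $J$ and these vectors. Modulo a prime, Gaussian elimination reduces to matrix multiplication and gives the lexicographically first basis, the determinant and the solution of a linear system [8]. A basis modulo a prime is also a basis over $\mathbb Q$. One of the first $L+1$ primes does not divide $\det A_J$. So $J$ is the lexicographically first of the bases of size $m$ found for these primes.

We then compute $\det A_J$ and the two integer vectors modulo $\tilde O(L)$ small primes that do not divide $\det A_J$, and apply Chinese remaindering. Reduction and reconstruction take $\tilde O(L)$ bit operations per entry. The total cost is $\tilde O(n^\theta L)$. ■

Next consider the pair of linear programs with integer data

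$$
\min\{c^Tx:\ Mx\ge b,\ x\ge0\},\qquad\max\{b^T\pi:\ M^T\pi\le c,\ \pi\ge0\}. \tag{9}
$$

In the rest of this section, $n$ is the number of rows plus the number of columns of $M$. We use the standard self-dual embedding, with

$$
K=\begin{pmatrix}0&M&-b\\-M^T&0&c\\b^T&-c^T&0\end{pmatrix},\qquad\xi=\begin{pmatrix}\pi\\x\\\eta\end{pmatrix}.
$$

**Corollary 5.1.** Let $L$ be given such that $2^L$ bounds $n$, the entries of $b$ and $c$, and the subdeterminants of $M$ in absolute value. In $\tilde O(n^\theta L)$ bit operations one can deterministically find exact optimal solutions of both programs in (9), or a certificate that one of them is infeasible.

**Proof.** Expansion along the last row and column of $K$ shows that its subdeterminants are at most $(n+1)^22^{4L}$ in absolute value. Apply Theorem 1.1 to $A=(K,\,-I)$. This gives $\xi\ge0$ with $K\xi\ge0$ such that $(\xi,K\xi)$ has the largest possible support. Since $K$ is skew-symmetric, $\xi+K\xi>0$ by [16].

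If $\eta>0$, then $x/\eta$ and $\pi/\eta$ are optimal. If $\eta=0$, then $Mx\ge0$, $M^T\pi\le0$ and $b^T\pi>c^Tx$. In that case $b^T\pi>0$ or $c^Tx<0$, and so $\pi$ or $x$ is a Farkas certificate. ■

For approximate solutions the subdeterminants play no role, and the cost is nearly linear in the number of required digits.

**Corollary 5.2.** Let $U\ge1$ be given such that the entries of $M$, $b$, $c$ and of some optimal pair of (9) are at most $U$ in absolute value. Let $0<\varepsilon\le1$. In $\tilde O(n^\theta\log(nU/\varepsilon))$ bit operations one can deterministically find rational $x\ge0$ and $\pi\ge0$ with

$$
Mx\ge b-\varepsilon\mathbf 1,\qquad M^T\pi\le c+\varepsilon\mathbf 1,\qquad c^Tx-b^T\pi\le\varepsilon .
$$

**Proof.** We may assume that $\varepsilon$ is a power of two. Let $K_\varepsilon$ arise from $K/\varepsilon$ by adding $\mathbf 1$ to the last column, and let $A=(K_\varepsilon,\,-I)$. Then $AA^T\succeq I$.

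Form $\xi$ from the given optimal pair and $\eta=1$, and add $\varepsilon/(2(n+1)U)$ to every entry. The resulting vector is positive and satisfies $K_\varepsilon\xi\ge\frac12\mathbf 1$. So (1) is feasible for $A$, and $\log(1/\sigma)=O(\log(nU/\varepsilon))$.

By Lemma 2.1, a depth $k=O(\log(nU/\varepsilon))$ ensures $P_Ay\ge2\cdot\mathbf 1$, and we may also assume $\|A\|\nu^{-k}\le1$. The first block $\xi$ of the vector from Lemma 4.4 then satisfies $\xi>0$ and $K_\varepsilon\xi>0$. This means $K\xi>-\varepsilon\eta\mathbf 1$. Division by $\eta$ gives the result. ■

## 6. Semidefinite Systems

Peña and Soheili [14] extended Chubanov's method to the semidefinite cone. The recursion extends as well, because it does not require the rescalings to commute. We make no attempt to optimize the dependence on $n$ here.

**Theorem 6.1.** Let $A_1,\dots,A_m$ be linearly independent symmetric integer matrices of order $n\ge2$, with entries at most $2^L$ in absolute value. Consider the system

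$$
\operatorname{tr}(A_iX)=0\quad(1\le i\le m),\qquad X\succ0 .
$$

Given $L\ge1$, a deterministic algorithm using $n^{O(1)}\tilde O(L)$ bit operations either finds an exact rational solution, or establishes that no solution has $\operatorname{tr}X=1$ and $X\succeq2^{-L}I$.

**Proof.** We work in $\mathbb R^{n\times n}$ with the trace inner product. Let $\mathcal N$ be a subspace consisting of symmetric matrices. A cut of depth $k$ is now a pair $(Y,G)$, with $Y$ symmetric and $G$ invertible, such that

$$
I+PY\succeq2^{k+1}GG^T,\qquad I+QY\succeq2^{k+1}(GG^T)^{-1}.
$$

Let $\mu$ be the least power of two with $\mu\ge160n$, and let $\nu=\mu^{10}$. We maintain the bounds $\|Y\|_F\le\nu^k$ and $\|G\|^2,\|G^{-1}\|^2\le\mu^k$.

*The basic procedure.* Let $X$ minimize $\operatorname{tr}X-400\ln\det X$ over the positive definite matrices in $I+\mathcal N$. Then $S=400X^{-1}$ lies in $I+\mathcal N^\perp$. The orthogonality of $X-I$ and $S-I$ gives $\operatorname{tr}X+\operatorname{tr}S=401n$. So the eigenvalues of $X$ and $S$ lie in $[1/(2n),401n]$. For $Y_0=X+S-2I$ and $W_0=X/20$ we have

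$$
I+PY_0=20W_0,\qquad I+QY_0=20W_0^{-1},\qquad\|Y_0\|_F\le403n .
$$

Given a 1-approximation $\tilde P$, let $\hat PY$ be the symmetric part of $\tilde PY$. Consider the symmetric pairs $(Y,W)$ with

$$
\|Y\|_F\le2^{10}n,\qquad\frac{I}{80n}\preceq W\preceq80nI,\qquad I+\hat PY\succeq10W,\qquad I+Y-\hat PY\succeq10W^{-1}.
$$

By Schur complements, these conditions are linear matrix inequalities. The pair $(Y_0,W_0)$ satisfies each of them with slack at least $1/(80n)$. So the feasible set has diameter $n^{O(1)}$ and contains a ball of radius $n^{-O(1)}$. The ellipsoid method [7] finds a rational point $(Y,W)$ in it in $n^{O(1)}$ bit operations.

Since $\|\hat PY-PY\|_F\le1/(80n)$, this point satisfies $I+PY\succeq9W$ and $I+QY\succeq9W^{-1}$. Take an exact $LDL^T$ factorization of $W$ and replace the square roots of the pivots by nearby powers of two. This gives a rational $G$ with $\frac12W\preceq GG^T\preceq2W$. Then $(Y,G)$ is a cut of depth 1 with the required bounds.

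*The recursion.* In Lemma 2.2 and Algorithm 2, let $D_1$ be the map $X\mapsto G_1XG_1^T$. In (3) and in line 6, replace $D_1^{-1}$ by its adjoint $X\mapsto G_1^{-T}XG_1^{-1}$. Symmetrize the matrix in line 6, and return $G=G_1G_2$ in line 7.

Both maps preserve the semidefinite order. They send $D_1^{-1}\mathcal N$ and its orthogonal complement onto $\mathcal N$ and $\mathcal N^\perp$, respectively. So the proof of Lemma 2.2 applies. The maps and their inverses have norm at most $\mu^h$, the Frobenius norm bounds the spectral norm, and $\nu\ge\mu^8n^2$. So the estimates of Lemma 4.3 hold in dimension $n^2$. Recall that Lemma 4.2 does not require $H$ to be diagonal.

A product of $k$ factors from the basic procedure has $n^{O(1)}k$ bits, and so has its inverse. With exact rational linear algebra, the work outside the recursive calls is $n^{O(1)}\tilde O(k)$. The same bound therefore holds for the whole recursion.

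*Termination.* Let $\mathcal N$ be the space of symmetric solutions of the equations. Compute $P$ exactly, and then a cut of depth $k$, where $k$ is the least power of two that is at least $L$. Suppose that some $X\in\mathcal N$ has $\operatorname{tr}X=1$ and $X\succeq2^{-L}I$. Then

$$
1=\operatorname{tr}\big(X(I+QY)\big)\ge2^{k+1-L}\operatorname{tr}(GG^T)^{-1}.
$$

Hence $GG^T\succeq2I$, and $PY\succeq2^{k+1}GG^T-I\succ0$. We compute $PY$ exactly and test it for positive definiteness. If it passes, it is a solution. If it fails, no such $X$ exists. ■
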